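# The Price of Entropy: Limits of Entropy Stabilization by Sample Reweighting in Long-Term Training of Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to sustain exploration in reinforcement learning for language models is to adjust the weights of positive and negative samples by feedback. The supporting theory is largely tabular or limited to a single step. We prove a bound over the whole training run that holds for every feedback law and every network built from standard operations, transformers included. Suppose that the output layer is trainable, gradients stay bounded and the sample weights do not die out. Then the total entropy over $T$ on-policy steps is $O(\log^3T+\log^2T\cdot\text{regret})$, so reweighting cannot hold entropy at a positive target while the reward converges to its optimum. A successful controller must keep adding a bias to the gradient, of order at least the step size. In particular, proportional control leaves a steady-state error even on-policy. Without the assumption on the output layer, the Fisher information collapses instead, at rate $T^{-1/2}$ once the reward signal is exhausted. Examples show that these rates are sharp, and that the high-probability gate of EntroPIC can supply the required bias.

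## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) tends to lower the entropy of a language model, and progress often stalls when it does (Cui et al., 2025). Positive samples are observed to lower entropy and negative samples to raise it (Zhu et al., 2025). EntroPIC (Yang et al., 2025) turns this observation into a controller. It multiplies positive and negative advantages by $1+\alpha$ and $1-\alpha$, and sets $\alpha$ by proportional-integral (PI) feedback on the entropy error.

Yang et al. argue, for tabular policies, that this drives the error to zero and that proportional control suffices on-policy. As a simplification, they then restrict the reweighting to high-probability tokens. The question behind their work is whether reweighting can keep a *neural* policy stochastic indefinitely while its reward approaches the optimum.

We show that it cannot, as long as the sample weights do not die out and gradients do not blow up. Up to logarithms and constants, our main theorem reads

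$$\text{total entropy}\ \lesssim\ 1+\text{total regret}+\text{total bias}+\text{number of gradient spikes}.$$

Here bias means whatever is added to the reweighted policy gradient. The theorem assumes no linearization, no bound on second derivatives and no small-step limit. The constant is the same for all initializations, reward functions and controllers.

The cause is sampling noise. Once the likely responses earn equal reward, every reweighted update has mean close to zero, and the parameters behave like a martingale. Nothing is evident from this about the entropy, which is an arbitrary nonconvex function of the parameters. However, the region where entropy is high splits into finitely many nearly flat sheets, and the noise points across the sheet on which the parameters lie. We prove that a martingale can spend only a small part of its variance in this way.

## 2 Related Work

**Entropy Control in RLVR.** Cui et al. (2025), Petrenko et al. (2026) and S. Wang et al. (2026) compute the first-order change of entropy in one step. Feedback methods since EntroPIC include those of Luo et al. (2026) and Decugis et al. (2026). Reward-dependent weights are known only to rescale the mean gradient of each prompt (Davis and Recht, 2025; Decugis et al., 2026). Two recent papers identify other routes by which the sign balance moves entropy: sampler mismatch (Z. Wang et al., 2026) and Adam's rescaling (Decugis et al., 2026). Both are biases in our sense, and our theorem gives conditions under which some such mechanism is necessary.

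**Collapse under Self-Generated Data.** For tabular policies, Sinha et al. (2026) study mode collapse under gradient flow, and Robertson et al. (2025) show that sampled policy gradient need not settle among tied optimal actions. Martingale arguments give collapse under recursive training for explicit estimators and for exponential families (Suresh et al., 2024; Borkar, 2025; Jangjoo et al., 2025). They use a statistic of the model's *distribution* that is a martingale. A deep network offers no evident statistic of this kind, and we know of no earlier collapse theorem covering arbitrary architectures.

**Tame Geometry.** O-minimal structures are an established tool for nonsmooth networks (Bolte and Pauwels, 2020). We use the quasi-convex decomposition of Kurdyka (1992) and Kurdyka and Parusiński (2006). Lai and Song (2025) apply such decompositions to bounded subgradient sequences, whereas our iterates are random and unbounded. Our averaging over scales is a standard entropy pigeonhole argument, as in Tao (2016).

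## 3 Preliminary

**Policies.** There are finitely many prompts $x$. Responses $y$ have bounded length and are generated token by token from softmax distributions, whose logits depend on $\theta\in\mathbb R^d$. Each prompt has between $2$ and $m$ responses. The score and the Fisher matrix are

$$g(x,y)=\nabla_\theta\log\pi_\theta(y|x),\qquad F(x)=\sum_y\pi_\theta(y|x)\,g(x,y)g(x,y)^\top .$$

We write $\mathcal H(x)$ for the entropy of $\pi_\theta(\cdot|x)$. It is at least the length-normalized entropy used by Yang et al., so our upper bounds apply to that quantity too.

**Tame Networks.** Fix an o-minimal expansion of the real exponential field, and call its sets and maps *definable*. A map on $\mathbb R^d$ is *tame* if $\mathbb R^d$ splits into finitely many definable *branches*, on each of which the map agrees with a definable $C^1$ map on an open set containing the branch. Gradients on a branch are those of this $C^1$ map, as in backpropagation.

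We assume throughout that the logits are tame. This holds for every finite program built from arithmetic, roots, $\exp$, $\log$, $\operatorname{erf}$ and comparisons, with each operation used where it is smooth (Wilkie, 1996; Speissegger, 1999). Attention, normalization layers, ReLU, GELU and top-$k$ expert routing are all covered.

The network has a *trainable head* if $\theta=(U,\phi)$, the logits at prefix $s$ are $Uh_\phi(s)$, and $\|h_\phi(s)\|\ge\rho>0$ along the run. With an output bias, $h_\phi$ has a coordinate equal to $1$, so the last condition is automatic.

**Reweighted Training.** At step $t$, prompts $x_1,\dots,x_n$ are selected in any way, with repetitions forming groups. Let $\mathcal F_t$ contain the history and these prompts. Independently for each $i$, draw $y_i\sim\pi_{\theta_t}(\cdot|x_i)$ and a binary reward $r_i$ with mean $r(x_i,y_i)$. The update is

$$\theta_{t+1}=\theta_t+\frac\eta n\,P_t\sum_{i=1}^n w_i\,g(x_i,y_i)+\eta\,c_t,\qquad 0<\eta\le1. \tag{1}$$

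The weights satisfy $|w_i|\le W$ and are arbitrary functions of $\mathcal F_t$ and $(r_1,\dots,r_n)$. The preconditioner $P_t$ is symmetric and $\mathcal F_t$-measurable, with eigenvalues in $[1/K,K]$. The correction $c_t$ is unrestricted. It collects entropy bonuses, clipping, length normalization and any other change to the update.

**Proportional-Integral Control.** Let $e_t$ be the entropy minus its target $\mathcal H_{\rm tar}>0$. EntroPIC sets $\alpha_t=K_pe_t+K_i\sum_{s<t}e_s$. Its *ungated* form, with $\alpha_t$ kept bounded, is (1) with $w_i=A_i+\alpha_t|A_i|$ and $c_t=0$, where $A_i$ is the GRPO advantage (Shao et al., 2024). Its *gated* form has $w_i=A_i$. The term $\alpha_t|A_i|$ is then applied only to tokens of probability above $\tau$, and belongs to $c_t$.

**Signal, Bias and Spikes.** Let $p_i$ be the expected reward on $x_i$. The reward signal at step $t$ is

$$s_t=\frac1n\sum_i\mathbb E_{y\sim\pi_{\theta_t}(\cdot|x_i)}\,|r(x_i,y)-p_i|.$$

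Fix $G\ge1$. A step is *regular* if $\|g(x_i,y)\|\le G$ for all $i$ and $y$, and is a *spike* otherwise. Define

$$\mathrm{Sig}_T=\mathbb E\sum_{t<T}s_t,\qquad \mathrm{Bias}_T=\mathbb E\!\!\sum_{t<T\text{ regular}}\!\!\|c_t\|,\qquad \mathrm{Spk}_T=\mathbb E\,\#\{\text{spikes }t<T\}.$$

The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t<T}\frac1n\sum_i(\max_y r(x_i,y)-p_i)$. Since $\mathbb E|r-p|=2\,\mathbb E(r-p)^+$, we have $\mathrm{Sig}_T\le2\,\mathrm{Reg}_T$. For a deterministic verifier a prompt contributes $2p(1-p)$ to the signal, which vanishes on both solved and hopeless prompts.

The *activity* of sample $i$ is $a_{t,i}=\mathbb E[w_i^2\mid\mathcal F_t]$. A run is *active* if always $a_{t,i}\ge a_0>0$. This holds for every verifier when the weights are bounded away from zero, as in the weighted REINFORCE of Zhu et al. (2025).

GRPO and EntroPIC are active under arbitrarily small verifier noise, meaning $r(x,y)\in[\gamma,1-\gamma]$ for some $\gamma>0$. Indeed, $A_i$ then takes each sign with probability at least $\gamma^2$, its nonzero values are bounded away from zero, and $\max|1\pm\alpha_t|\ge1$.

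## 4 Limits of Entropy Control via Reweighting

### 4.1 The Mean Effect of Positive and Negative Samples

Consider a deterministic verifier and the exact advantage $r-p$. The probability-weighted scores of the correct responses sum to $\nabla p$, and those of the incorrect ones sum to $-\nabla p$. The mean ungated gradient is therefore

$$(1+\alpha)(1-p)\nabla p+(1-\alpha)p\,\nabla p=\big(1+\alpha(1-2p)\big)\nabla p. \tag{2}$$

This known identity already has a consequence for PI control.

**Proposition 4.1.** *Take a tabular policy with one correct and one incorrect answer, trained by exact ungated gradients. If initially $p>1/2$ and the entropy is at most $\mathcal H_{\rm tar}$, then the entropy tends to zero for all $K_p>0$ and $K_i\ge0$.*

The proof is in Appendix A.1. Hence the on-policy convergence theorem of Yang et al. does not hold as stated. One might still hope to hold entropy by using several correct answers, shared parameters or the effect of the weights on the noise. The next result covers all of these.

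### 4.2 An Entropy Budget for Every Network

**Theorem 4.2.** *For every tame network with a trainable head, there is a constant $C$, depending only on the network and on $n,W,K,\rho$, with the following property. For every run of (1) and all $T,G,\Lambda\ge1$,*

$$\mathbb E\sum_{t<T}\frac1n\sum_i a_{t,i}\,\mathcal H(x_i)\ \le\ CG^2\left[T\Lambda e^{-\Lambda}+\frac{\Lambda^2}{\eta}\big(\mathrm{Sig}_T+\mathrm{Bias}_T\big)+\frac{\Lambda^3}{\eta^2}\big(1+\mathrm{Spk}_T\big)\right].$$

The proof is in Appendices A.2–A.4. Write $\mathcal H_t=\frac1n\sum_i\mathcal H(x_i)$ for the entropy at step $t$, and $\overline{\mathcal H}_T=\frac1T\sum_{t<T}\mathbb E\mathcal H_t$. In the corollaries, the constants $c,C>0$ may also depend on $G$ and $a_0$.

**Corollary 4.3.** *Consider an active run of a tame network with a trainable head.*

1. *If $\mathrm{Bias}_T=\mathrm{Spk}_T=0$ and $T\ge3$, then*
$$\sum_{t<T}\mathbb E\mathcal H_t\le C\left(\frac{\log^3T}{\eta^2}+\frac{\log^2T}{\eta}\,\mathrm{Reg}_T\right).$$
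2. *If $\mathrm{Sig}_T$, $\mathrm{Bias}_T$ and $\mathrm{Spk}_T$ are $o(T)$, then $\overline{\mathcal H}_T\to0$.*
3. *If $\mathrm{Spk}_T=o(T)$ and $\liminf\overline{\mathcal H}_T\ge h\in(0,1]$, then*
$$\liminf_{T\to\infty}\frac{\mathrm{Sig}_T+\mathrm{Bias}_T}{T}\ \ge\ \frac{c\,\eta\,h}{\log^2(e/h)}.$$

Thus a controller that only reweights samples can hold entropy only through linear regret or persistent gradient spikes.

With a frozen head, the architecture itself may keep entropy high. In that case the policy loses its sensitivity to the parameters.

**Theorem 4.4.** *For every tame network there is a constant $C$, depending only on the network and on $n,W,K$, such that for every run of (1) and all $T,G,\Lambda\ge1$,*

$$\mathbb E\!\!\sum_{t<T\text{ regular}}\frac1n\sum_i a_{t,i}\operatorname{tr}F(x_i)\ \le\ CG^2\left[\frac T{\Lambda^2}+\frac{\Lambda}{\eta}\big(\mathrm{Sig}_T+\mathrm{Bias}_T\big)+\frac{\Lambda^2}{\eta^2}\big(1+\mathrm{Spk}_T\big)\right].$$

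The proof is in Appendix A.4. For an active run with no signal, bias or spikes, and $T\ge\eta^{-2}$, take $\Lambda^2=\eta\sqrt T$. The average Fisher information is then $O(1/(\eta\sqrt T))$. By Cauchy–Schwarz, $\operatorname{tr}F(x)$ bounds the squared policy gradient of *every* reward in $[0,1]$ on prompt $x$. So the gradient for any new reward on these prompts vanishes as well.

### 4.3 Proportional Control Is Insufficient On-Policy

Corollary 4.3 requires a bias that does not vanish. A proportional controller switches off as the error vanishes, whichever mechanism it drives.

**Corollary 4.5.** *Consider an active run of a tame network with a trainable head, in which $\mathrm{Sig}_T$ and $\mathrm{Spk}_T$ are $o(T)$. Let $e_t=\widehat{\mathcal H}_t-\mathcal H_{\rm tar}$, where the measured entropy satisfies $\mathbb E\widehat{\mathcal H}_t\le\mathbb E\mathcal H_t$. If $\|c_t\|\le k|e_t|$ on regular steps, then*

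$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|e_t|\ \ge\ \frac{c\,\eta}{\eta+k},$$

*where $c>0$ may also depend on $\mathcal H_{\rm tar}$.*

Both corollaries are proved in Appendix A.5. Gated EntroPIC with $K_i=0$ satisfies the condition on $c_t$, with $k$ proportional to $K_p$. To see this, note that the score of a prefix is a conditional mean of response scores, so token scores are at most $2G$ on regular steps. Integral action escapes the corollary because it can maintain a bias at zero error.

## 5 Examples

### 5.1 Settings

The *two-answer model* is a tabular softmax policy on two correct answers, started at the uniform distribution. The *normalized model* has three correct answers and logits $(\theta_1/\|\theta\|,\ \theta_2/\|\theta\|,\ 0)$, started at a unit vector of $\mathbb R^2$. Its logits at the origin are set to zero. In both models $n=1$, $P_t=I$ and $w_1=\pm1$, and there is no signal.

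### 5.2 Results

**Proposition 5.1.** *In the two-answer model with $c_t=0$, for all large $T$,*
$$\sum_{t<T}\mathbb E\mathcal H_t\ge\frac{\log^3T}{768\,\eta^2}.$$

**Proposition 5.2.** *In the two-answer model, give the sampled answer weight $1+\alpha$ if its probability exceeds $\tau\in(1/2,1)$, and weight $1$ otherwise. If $\alpha=-15\eta/(2\tau-1)\ge-1$, then for every $T$, $\overline{\mathcal H}_T$ is at least half the entropy of $(\tau,1-\tau)$.*

**Proposition 5.3.** *In the normalized model with $c_t=0$, scores never exceed $2$, entropy stays bounded away from zero, and $\operatorname{tr}F\ge c/\sqrt{1+24\eta^2t}$ at step $t$.*

The proofs are in Appendix A.6. Proposition 5.1 shows that the term $\log^3T/\eta^2$ is sharp. Proposition 5.2 holds entropy with bias $O(\eta)$ per step, so the order $\eta$ in Corollary 4.3 is sharp. It also shows that the high-probability gate achieves something that no active ungated rule can. Proposition 5.3 shows that the rate in Theorem 4.4 is sharp and that Theorem 4.2 needs an assumption on the head.

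Tameness cannot be replaced by smoothness in Theorem 4.4. The logits $(\cos\theta,\sin\theta,0)$, with $\theta\in\mathbb R$, have bounded scores and Fisher information bounded below.

## 6 Conclusion

For every standard network with a trainable head, entropy in an active run must be paid for by reward signal, bias or gradient spikes. No feedback law on the weights of positive and negative samples avoids this. A controller that is to hold entropy at optimal reward needs a biased mechanism, such as the gate of EntroPIC, and must keep it switched on at zero error.

**Limitations:** The constants are not explicit and may be enormous, so the results give no numerical prediction for a run of practical length. For GRPO with a perfectly deterministic verifier, activity vanishes together with the signal and the bounds become uninformative. Some such exception is unavoidable, since training simply stops if every response is correct. Predictable preconditioning is covered, as is momentum in runs without spikes (Appendix A.4). The dependence of Adam's preconditioner on the current batch counts as bias.

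## A Proof

### A.1 Proof of Proposition 4.1

Suppose that $p>1/2$ and that all errors so far are nonpositive. Then $\alpha\le0$. By (2), the logit gap increases by at least $2\eta p(1-p)$. So $p$ increases, the entropy decreases, and the supposition holds at the next step. The gap cannot converge, since its increments would then be bounded below. Hence $p\to1$. ∎

### A.2 Decomposition into Flat Pieces

We use one result from o-minimal geometry.

**Quasi-convex decomposition** (Kurdyka and Parusiński, 2006). *For each $k$ there is $M(k)\ge1$ with the following property. Every definable subset of $\mathbb R^k$ is a finite disjoint union of definable sets, in each of which any two points $z,z'$ are joined by a rectifiable arc of length at most $M(k)\|z-z'\|$.*

**Lemma A.1.** *Let $f:\mathbb R^d\to\mathbb R$ be tame, and let $\delta>0$. For $R>0$, define $\Omega_R$ in one of two ways:*

- *(a) $\Omega_R=\{\|\nabla f\|\ge\sigma,\ |f|\le\sigma R\}$, for a fixed $\sigma>0$;*
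- *(b) $\Omega_R=\{\|\nabla f\|\ge1/R\}$, assuming $|f|\le1$ everywhere.*

*Then $\bigcup_R\Omega_R$ has a finite definable partition, with a unit vector $u$ for each piece, such that $\|\nabla f/\|\nabla f\|-u\|\le\delta$ on the piece. Moreover, for every $R$ and all $\theta,\theta'\in\Omega_R$ in the same piece,*

$$|\langle u,\theta-\theta'\rangle|\le\delta\|\theta-\theta'\|+12MR,\qquad M=M(d+2).$$

*Proof.* Put $v=\nabla f/\|\nabla f\|$. Define $\psi=(f/\sigma,\,0)$ in case (a) and $\psi=(f,1)/\|\nabla f\|$ in case (b). In both cases $\|\psi\|\le2R$ on $\Omega_R$.

Let $\gamma$ be a path in $\bigcup_R\Omega_R$ that stays in one branch, with $\gamma$ and $\psi\circ\gamma$ Lipschitz. Dots denote derivatives along $\gamma$. Almost everywhere $\langle v,\dot\gamma\rangle=\dot f/\|\nabla f\|$. In case (a) this has modulus at most $|\dot\psi_1|$. In case (b) it equals $\dot\psi_1-f\dot\psi_2$, because $\psi_1=f\psi_2$. In either case,

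$$|\langle v,\dot\gamma\rangle|\le2\|\dot\psi\|. \tag{3}$$

Let $\delta'=\delta/(3M)$ and take a finite $\delta'$-net of the unit sphere. Partition $\bigcup_R\Omega_R$ by branch and by the net point $u$ nearest to $v$, breaking ties in a fixed order. Over each part, apply the quasi-convex decomposition to the graph of $\psi/\delta'$ in $\mathbb R^{d+2}$. Our pieces are the projections of the resulting sets.

Two points $\theta,\theta'\in\Omega_R$ of one piece lift to points joined within the graph by an arc of length at most $M(\|\theta-\theta'\|+4R/\delta')$. Parametrize this arc by length and let $\gamma$ be its projection. Then $\|\dot\gamma\|\le1$ and $\|\dot\psi\|\le\delta'$. By (3), $|\langle u,\dot\gamma\rangle|\le3\delta'$. Integrating along the arc proves the claim. ∎

### A.3 A Martingale Cannot Stay on Flat Pieces

The number of pieces in Lemma A.1 grows as $\delta$ shrinks. It is therefore essential that $\delta$ in the next lemma does not depend on $N$.

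**Lemma A.2.** *Let $\kappa,\varepsilon\in(0,1]$ and $\delta=\kappa\varepsilon/(24\sqrt d)$. For every $N$ there is $C=C(d,\kappa,\varepsilon,N)$ with the following property.*

*Let $\theta_{t+1}=\theta_t+\xi_t+b_t$ be an adapted process in $\mathbb R^d$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t|\mathcal F_t]=0$ and $\|\xi_t\|\le R$. Put $\Sigma_t=\mathbb E[\xi_t\xi_t^\top|\mathcal F_t]$ and $q_t=\operatorname{tr}\Sigma_t$. Let $u_1,\dots,u_N$ be unit vectors, and let $k_t\in\{0,\dots,N\}$ be $\mathcal F_t$-measurable labels such that:*

- *(i) if $k_t=k\ne0$, then $u_k^\top\Sigma_tu_k\ge\kappa q_t$;*
- *(ii) if $k_s=k_t=k\ne0$, then $|\langle u_k,\theta_t-\theta_s\rangle|\le\delta\|\theta_t-\theta_s\|+R$.*

*Then for every $T$,*

$$\mathbb E\sum_{t<T}q_t\mathbf 1_{\{k_t\ne0\}}\le\varepsilon\,\mathbb E\sum_{t<T}q_t+CR^2+CR\,\mathbb E\sum_{t<T}\min(\|b_t\|,R).$$

*Proof.* Rescale so that $R=1$, and set $u_0=0$. For $t\ge T$, redefine $b_t=0$ and $k_t=0$, and let $\xi_t$ be a fixed unit vector times independent fair signs.

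**Step 1: the variance clock.** Let $Q_t=\sum_{s<t}q_s$. For real $a\ge0$, let $t(a)$ be the index with $Q_{t(a)}\le a<Q_{t(a)+1}$. It is a bounded stopping time, since $Q_{t+1}$ is $\mathcal F_t$-measurable. Also $Q_{t(a)}>a-1$. Put

$$k(a)=k_{t(a)},\qquad u(a)=u_{k(a)},\qquad S(a)=\Sigma_{t(a)}/q_{t(a)}.$$

Each $S(a)$ is positive semidefinite with trace one.

For an interval $I=[a,a')$, let $\nu_I$ be the distribution of the label at a uniform point of $I$. Define

$$\lambda_I=1-\nu_I(0),\qquad D(I)=\sum_{t(a)\le t<t(a')}\min(\|b_t\|,1).$$

If $I_1,I_2,I_3$ are the consecutive thirds of $I$, put $\Delta(I)=\sum_j\|\nu_{I_j}-\nu_I\|_1$.

Fix a deterministic interval $I^*$, called a window. In Steps 2–4, expectations and probabilities are conditional on $\mathcal F_{t(\min I^*)}$.

**Step 2: returning to a piece.** Take a deterministic interval $I\subseteq I^*$ with thirds $I_j=[a_{j-1},a_j)$ of length $\ell\ge\delta^{-2}$. Let $\bar S$ be the average of $S$ over $I_2$. Fix $a\in I_1$ and write $u=u(a)$. Define the stopping time and the sum

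$$t^*=\min\{t\ge t(a_2):k_t=k(a)\}\wedge t(a_3),\qquad Z=\sum_{t(a)\le t<t^*}\xi_t .$$

The $q_t$ in this range sum to at most $3\ell+1\le4\ell$, so $\mathbb E\|Z\|^2\le4\ell$. For any $\mathcal F_t$-measurable $z$, expanding the fourth power gives

$$\mathbb E\big[\|z+\xi_t\|^4\,\big|\,\mathcal F_t\big]\le\|z\|^4+(8\|z\|^2+3)q_t .$$

Summing and applying Doob's $L^2$ inequality, we get $\mathbb E\|Z\|^4\le4\ell(128\ell+3)\le524\ell^2$.

The steps in $Z$ cover the clock interval $[a_1,a_2-1)$, and $u$ is known at time $t(a)$. Hence

$$\mathbb E\langle u,Z\rangle^2=\mathbb E\sum_{t(a)\le t<t^*}u^\top\Sigma_tu\ \ge\ \ell\,\mathbb E[u^\top\bar Su]-1 .$$

Let $B_a$ be the event that $\nu_{I_3}(k(a))=0$ or $D(I)\ge1$. Outside $B_a$ we have $k_{t^*}=k(a)$ and $\|\theta_{t^*}-\theta_{t(a)}-Z\|\le1$. So (ii) gives $|\langle u,Z\rangle|\le\delta\|Z\|+3$, which also holds trivially when $k(a)=0$. On $B_a$ we use

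$$\langle u,Z\rangle^2\le\|Z\|^2\le\delta^2\|Z\|^4/\ell+\ell/\delta^2 .$$

Combining these estimates,

$$\mathbb E[u^\top\bar Su]\le532\delta^2+\frac{19}\ell+\delta^{-2}\,\mathbb P(B_a)\le551\delta^2+\delta^{-2}\,\mathbb P(B_a).$$

Now average over $a\in I_1$. The fraction of $a$ with $\nu_{I_3}(k(a))=0$ is at most $\|\nu_{I_1}-\nu_{I_3}\|_1\le\Delta(I)$. On the left, replacing $\nu_{I_1}$ by $\nu_{I_2}$ costs at most $\Delta(I)$, since $0\le u_k^\top\bar Su_k\le1$. Thus

$$\mathbb E\sum_k\nu_{I_2}(k)\,u_k^\top\bar Su_k\le551\delta^2+\delta^{-2}\,\mathbb E[2\Delta(I)+D(I)]. \tag{4}$$

**Step 3: the noise crosses the pieces.** In this step $\operatorname{av}$ denotes the average over $a\in I_2$, with $u=u(a)$ and $S=S(a)$. Let $V=\bar S+\zeta\,\mathrm{Id}$ for $\zeta>0$. By (i) and Cauchy–Schwarz,

$$(\kappa\lambda_{I_2})^2\le(\operatorname{av}u^\top Su)^2\le\operatorname{av}(u^\top Vu)\cdot\operatorname{av}(u^\top SV^{-1}Su).$$

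Since $Suu^\top S\preceq S^2\preceq S$, the last factor is at most $\operatorname{tr}(V^{-1}\bar S)\le d$. Letting $\zeta\to0$ shows that the sum on the left of (4) is at least $\kappa^2\lambda_{I_2}^2/d$. Also $\lambda_I^2\le\lambda_{I_2}^2+\Delta(I)$. Therefore

$$\frac{\kappa^2}{d}\,\mathbb E\lambda_I^2\le551\delta^2+\delta^{-2}\,\mathbb E[3\Delta(I)+D(I)]. \tag{5}$$

**Step 4: averaging over scales.** Choose an integer $J\ge162\,\delta^{-8}\log(N+1)$, and let the window have length $L=3^J\delta^{-2}$. Pick $j$ uniformly from $\{0,\dots,J-1\}$, and then pick $I$ uniformly from the $3^j$ equal subintervals of $I^*$. Now let $\operatorname{av}$ denote the average over this choice.

Write $\operatorname{Ent}$ for Shannon entropy. By Pinsker's inequality,

$$\operatorname{Ent}(\nu_I)-\frac13\sum_{i=1}^3\operatorname{Ent}(\nu_{I_i})=\frac13\sum_{i=1}^3\mathrm{KL}(\nu_{I_i}\|\nu_I)\ge\frac{\Delta(I)^2}{18}.$$

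The averages of the left side telescope over the $J$ levels, with total at most $\log(N+1)$. Hence $\operatorname{av}\Delta(I)^2\le18\log(N+1)/J$, and so $3\operatorname{av}\Delta(I)\le\delta^4$.

We also have $\operatorname{av}\lambda_I=\lambda_{I^*}$ and $D(I)\le D(I^*)$. Averaging (5) and using Jensen's inequality,

$$(\mathbb E\lambda_{I^*})^2\le\frac d{\kappa^2}\Big(552\delta^2+\delta^{-2}\,\mathbb ED(I^*)\Big)\le\varepsilon^2+\frac{d}{\kappa^2\delta^2}\,\mathbb ED(I^*).$$

Consequently, with $C_1=d/(2\varepsilon\kappa^2\delta^2)$,

$$\mathbb E\lambda_{I^*}\le\varepsilon+C_1\,\mathbb ED(I^*). \tag{6}$$

**Step 5: summing over windows.** Take $I^*_j=[jL,(j+1)L)$ for $j\ge0$. The event $E_j=\{jL<Q_T\}=\{t(jL)<T\}$ belongs to $\mathcal F_{t(jL)}$, and $\lambda_{I^*_j}=0$ outside it. Moreover,

$$\sum_{t<T}q_t\mathbf 1_{\{k_t\ne0\}}=L\sum_j\lambda_{I^*_j},\qquad L\sum_j\mathbf 1_{E_j}\le Q_T+L,\qquad\sum_jD(I^*_j)\le\sum_{t<T}\min(\|b_t\|,1).$$

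Multiply (6) by $L\mathbf 1_{E_j}$, take expectations and sum over $j$. ∎

### A.4 Proof of Theorems 4.2 and 4.4

Below, $C$ depends only on the quantities named in the theorems.

**Separating noise from signal.** Condition on $\mathcal F_t$. Independently for each $i$, and conditionally on $r_i$, couple $y_i$ maximally with a response $y_i'$ of law $\pi_{\theta_t}(\cdot|x_i)$. The auxiliary randomness is added to $\mathcal F_{t+1}$. The $y_i'$ are independent of each other and of the reward vector. By Bayes' rule,

$$\mathbb P(y_i'\ne y_i\mid\mathcal F_t)=\sum_y\pi_{\theta_t}(y|x_i)\,|r(x_i,y)-p_i| .$$

Set $\xi_t=\frac\eta nP_t\sum_iw_i\,g(x_i,y_i')$ on regular steps and $\xi_t=0$ on spikes. Let $b_t=\theta_{t+1}-\theta_t-\xi_t$. Softmax scores have mean zero on every branch, so $\mathbb E[\xi_t|\mathcal F_t]=0$. Also $\|\xi_t\|\le KWG$.

On regular steps, $\|b_t\|\le\eta\|c_t\|+\frac{2\eta KWG}{n}\sum_i\mathbf 1_{\{y_i'\ne y_i\}}$. So for every $R>0$,

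$$\mathbb E\sum_{t<T}\min(\|b_t\|,R)\le2\eta KWG\,\mathrm{Sig}_T+\eta\,\mathrm{Bias}_T+R\,\mathrm{Spk}_T. \tag{7}$$

Write $\Phi_t=\frac1n\sum_ia_{t,i}\operatorname{tr}F(x_i)$. On regular steps,

$$\Sigma_t=\frac{\eta^2}{n^2}P_t\Big(\sum_ia_{t,i}F(x_i)\Big)P_t,\qquad\frac{\eta^2\Phi_t}{nK^2}\le q_t\le\frac{\eta^2K^2\Phi_t}{n}. \tag{8}$$

**A dominant response.** On a regular step, choose $i$ to maximize $a_{t,i}\operatorname{tr}F(x_i)$, so that this product is at least $\Phi_t$. We drop $x_i$ from the notation. Let $y^*$ be a most likely response, and let $y$ maximize $\pi(y)\|g(y)\|^2$ among the other responses. With ties broken in a fixed order, these choices are $\mathcal F_t$-measurable.

Scores have mean zero, so Cauchy–Schwarz gives

$$\pi(y^*)^2\|g(y^*)\|^2\le\sum_{y'\ne y^*}\pi(y')\|g(y')\|^2 .$$

Since $\pi(y^*)\ge1/m$, it follows that

$$\operatorname{tr}F\le m^2\,\pi(y)\|g(y)\|^2. \tag{9}$$

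Suppose $g(y)\neq0$, and let $u$ be a unit vector within $1/(2K^2)$ of $v=g(y)/\|g(y)\|$. Then $u^\top P_tv\ge1/(2K)$. By (8) and (9),

$$u^\top\Sigma_tu\ge\frac{\eta^2\Phi_t}{4n^2K^2m^2}\ge\kappa q_t,\qquad\kappa=\frac1{4nK^4m^2}. \tag{10}$$

We will use Lemma A.2 with this $\kappa$ and $\varepsilon=1/2$. We use Lemma A.1 with the resulting $\delta$, which is less than $1/(2K^2)$.

**Labels for Theorem 4.4.** Apply Lemma A.1(b) to $f=\sqrt{\pi_\theta(y|x)}$ for every pair $(x,y)$. Here $\nabla f=\frac12\sqrt\pi\,g$. Number all the resulting pieces $1,\dots,N$.

On a regular step whose dominant pair has $\|\nabla f(\theta_t)\|\ge1/\Lambda$, let $k_t$ be the piece of that pair containing $\theta_t$. Otherwise put $k_t=0$. By (8) and (9), unlabelled steps have $q_t\le C\eta^2/\Lambda^2$.

**Labels for Theorem 4.2.** Let $\pi_j$ and $h_j$ be the token distribution and the feature vector at position $j$ of a sampled response. Let $\mathbf e_j$ be the indicator vector of the token drawn there. The $U$-component of the score is $\sum_j(\mathbf e_j-\pi_j)h_j^\top$, a sum of martingale differences. Hence

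$$\operatorname{tr}F\ge\rho^2\,\mathbb E\sum_j(1-\|\pi_j\|_2^2)\ge\rho^2\,\mathbb E\sum_j(1-\|\pi_j\|_\infty)\ge\rho^2\big(1-\pi(y^*)\big). \tag{11}$$

The last step holds because the expected number of non-greedy tokens is at least the probability of departing from the greedy response.

Since $\pi(y)\le1-\pi(y^*)$, (9) and (11) give $\|g(y)\|\ge\sigma:=\rho/m$ for the dominant response. Apply Lemma A.1(a) with this $\sigma$ to $f=\log\pi_\theta(y|x)$ for every pair, and number the pieces.

Label a regular step by the piece of its dominant pair if $\pi(y)\ge e^{-\Lambda}$. In that case $\theta_t\in\Omega_{\Lambda/\sigma}$. Otherwise put $k_t=0$. By (8) and (9), unlabelled steps have $q_t\le C\eta^2G^2e^{-\Lambda}$.

**Conclusion.** In both cases $N$ is independent of $\Lambda$, $G$, $\eta$ and the run. Condition (i) of Lemma A.2 is (10). Condition (ii) and the bound on $\xi_t$ hold with $R=C\Lambda G$, by Lemma A.1.

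Apply Lemma A.2, add the unlabelled steps to both sides, and absorb the finite term $\frac12\mathbb E\sum q_t$. With (7) and (8), this gives

$$\mathbb E\!\!\sum_{t<T\text{ regular}}\!\!\Phi_t\le CG^2\left[T\chi+\frac\Lambda\eta(\mathrm{Sig}_T+\mathrm{Bias}_T)+\frac{\Lambda^2}{\eta^2}(1+\mathrm{Spk}_T)\right]. \tag{12}$$

Here $\chi=\Lambda^{-2}$ for the first labelling and $\chi=e^{-\Lambda}$ for the second. The first case is Theorem 4.4.

For Theorem 4.2, split the entropy of any prompt into three parts. The mode contributes at most $1-\pi(y^*)$. The other responses with probability at least $e^{-\Lambda}$ contribute at most $\Lambda(1-\pi(y^*))$ in total. Each remaining response contributes at most $\Lambda e^{-\Lambda}$. Inequality (11) holds for every prompt, so

$$\mathcal H(x)\le2\Lambda\rho^{-2}\operatorname{tr}F(x)+m\Lambda e^{-\Lambda}.$$

Multiply by $a_{t,i}\le W^2$, sum over the regular steps and use (12). Each spike adds at most $W^2\log m$. This proves Theorem 4.2. ∎

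**Momentum.** Suppose there are no spikes, and replace the gradient term $d_t=\frac1nP_t\sum_iw_ig(x_i,y_i)$ by $\mu_t=\beta\mu_{t-1}+(1-\beta)d_t$, where $0\le\beta<1$ and $\mu_{-1}=0$. The sequence $\theta_t+\eta\beta\mu_{t-1}/(1-\beta)$ has increments $\eta(d_t+c_t)$ and stays within $KWG/(1-\beta)$ of $\theta_t$. It therefore satisfies (ii) with a larger $R$. Applying Lemma A.2 to it proves both theorems, with $C$ depending also on $\beta$.

### A.5 Proof of Corollaries 4.3 and 4.5

For an active run, Theorem 4.2 gives

$$\overline{\mathcal H}_T\le C\left[\Lambda e^{-\Lambda}+\frac{\Lambda^2(\mathrm{Sig}_T+\mathrm{Bias}_T)}{\eta T}+\frac{\Lambda^3(1+\mathrm{Spk}_T)}{\eta^2T}\right]. \tag{13}$$

For part 1 of Corollary 4.3, take $\Lambda=\log T$ and use $\mathrm{Sig}_T\le2\,\mathrm{Reg}_T$. For part 2, let $T\to\infty$ and then $\Lambda\to\infty$. For part 3, take $\Lambda=C'\log(e/h)$, with $C'$ large enough that $C\Lambda e^{-\Lambda}\le h/2$.

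For Corollary 4.5, put $\bar e_T=\frac1T\sum_{t<T}\mathbb E|e_t|$. Fix $\Lambda$ with $C\Lambda e^{-\Lambda}\le\mathcal H_{\rm tar}/2$. Since $\mathrm{Bias}_T\le kT\bar e_T$, (13) gives

$$\mathcal H_{\rm tar}-\bar e_T\le\overline{\mathcal H}_T\le\frac{\mathcal H_{\rm tar}}2+\frac{C\Lambda^2k}{\eta}\,\bar e_T+o(1).$$

Rearranging proves the claim. ∎

### A.6 Proof of Propositions 5.1–5.3

In the two-answer model, let $X_t$ be the logit gap and $p$ the probability of the first answer. Put $v=p(1-p)=1/(2+2\cosh X_t)$.

**Proposition 5.1.** The increment of $X_t$ is $\pm2\eta(\mathbf 1_{\{y=1\}}-p)$. So $X_t$ is a martingale with steps at most $2$ and conditional variance $4\eta^2v$.

The less likely answer alone gives $\mathcal H_t\ge v\log(1+e^{|X_t|})\ge v(|X_t|+2)/4$. By Taylor's theorem,

$$\mathbb E|X_T|^3\le\sum_{t<T}\mathbb E\big[12\eta^2v(|X_t|+2)\big]\le48\eta^2\sum_{t<T}\mathbb E\mathcal H_t .$$

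Let $a=\frac12\log T$. Inside $(-a,a)$ the conditional variance is at least $\eta^2e^{-a}$. By optional stopping, the mean exit time is at most $(a+2)^2\sqrt T/\eta^2$. For large $T$, the exit therefore occurs by time $T$ with probability at least $1/2$. As $|X_t|^3$ is a submartingale, $\mathbb E|X_T|^3\ge a^3/2$, and the bound follows. ∎

**Proposition 5.2.** Let $E_t$ be the event that some answer has probability above $\tau$. The increment of $X_t$ has conditional mean $2\eta\alpha v\operatorname{sign}(X_t)\mathbf 1_{E_t}$, conditional second moment at most $4\eta^2v$, and size at most $2$.

We have $v\cosh X_t\le\frac12$ and $v\sinh|X_t|=\frac12|2p-1|$. Taylor's theorem gives

$$\mathbb E[\cosh X_{t+1}\mid\mathcal F_t]-\cosh X_t\le-\eta|\alpha|(2\tau-1)\mathbf 1_{E_t}+e^2\eta^2=\eta^2\big(e^2-15\cdot\mathbf 1_{E_t}\big).$$

Since $\cosh X_T\ge\cosh X_0=1$, summing yields $\sum_{t<T}\mathbb P(E_t)\le e^2T/15\le T/2$. Outside $E_t$, the entropy is at least that of $(\tau,1-\tau)$. ∎

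**Proposition 5.3.** All probabilities are at least $1/(3e^2)$, which bounds the entropy below. In polar coordinates, the logits have angular derivative $(-\sin\varphi,\cos\varphi,0)$. Its entries lie in $[-1,1]$, one is zero, and another has modulus at least $1/\sqrt2$. Therefore $\|g\|\le2/\|\theta\|$ and $\operatorname{tr}F\ge c/\|\theta\|^2$.

Scores are orthogonal to $\theta$, so

$$1\le\|\theta_t\|^2\le\|\theta_{t+1}\|^2\le\|\theta_t\|^2+\frac{4\eta^2}{\|\theta_t\|^2}.$$

Squaring gives $\|\theta_{t+1}\|^4\le\|\theta_t\|^4+24\eta^2$. Hence $\|\theta_t\|^4\le1+24\eta^2t$, which proves the claim. ∎
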